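# Sparsifying Certified Control Networks: Bounded Degree with a Nearly Sharp Loss of Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case price in stability margin of making a large control network sparse. Consider $N$ coupled linear time-invariant subsystems with uniformly bounded data and an even total number of inputs. Suppose that a well-conditioned block-diagonal Lyapunov function certifies margin $\beta$ for some control network, however dense. We prove that for large $N$ the same local gains, together with a network of degree $d$ and link gains at most $\iota\le1$, attain margin $\beta-O(\log^2(\iota\sqrt d)/(\iota\sqrt d))$. The constant does not depend on $N$. For constant gains with overshoot independent of $N$, a loss of order $1/(\iota\sqrt d)$ is unavoidable in the worst case. In contrast, keeping a block-diagonal certificate can require $N^2/5$ links. For matched couplings no certificate is needed, and bounded degree comes arbitrarily close to the best margin of the complete network. A switching version, with a larger loss, covers time-varying plants with bounded derivatives.

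## I. Introduction

A networked control system involves two graphs. The plant network records which subsystems disturb one another, and the control network records which controllers exchange measurements. The first is given. The second has to be built, and the designer wants to know how few links will do.

Much of the literature treats this as an optimization problem for a given plant [1]–[3], with no general guarantee on the number of links returned. Guarantees that are uniform in the network size exist when the plant graph has controlled growth, so that an optimal controller can be truncated to a neighborhood [4], [5]. They also exist for consensus networks, where spectral sparsification applies [6], [7]. Neither approach covers general dense couplings of arbitrary sign.

Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi [1], extending [2], allow an arbitrary time-varying plant network. They bound each local gain and each link gain, and minimize the number of links subject to a block-diagonal Lyapunov inequality. They close with two questions. How conservative is this design? And what is the tradeoff between stability margin and sparsity?

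In this paper we answer both questions for large networks with uniformly bounded data. Links may join any two subsystems.

1. Every time-invariant design with a well-conditioned certificate can be replaced by one of degree $d$ with link gains at most $\iota$. The margin falls by $O(\log^2(\iota\sqrt d)/(\iota\sqrt d))$, independently of $N$ (Theorem 1).
2. For constant gains with overshoot independent of $N$, this is optimal up to the logarithms (Theorem 3). Thus about $N/(\iota\varepsilon)^2$ links are sufficient, and in the worst case necessary, for a small loss $\varepsilon$.
3. There are plants on which every certified design has $\Omega(N^2)$ links, although $O(N)$ links stabilize under the same gain bounds (Theorem 4).
4. For controllable subsystems whose couplings enter through the input channels, the only obstruction in large networks is a trace (Corollary 1).
5. Bounded degree also suffices for time-varying plants with nonincreasing certificates, and for the observer of [1]. Our bound on the loss is then the cube root of the one above (Theorem 2 and Corollary 2).

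The sparse controller does not approximate the dense one. It uses the links to make the input directions oscillate at different frequencies, so that the couplings average out.

Stabilization by vibration or rotation under a trace condition is classical [8], [9]; see [11] for a recent second-order version. Arnold and Signorello [10] give a quantitative construction with a dense rotation and a norm bound that grows with the dimension. We need a rotation that is sparse, has small entries, and obeys bounds independent of $N$.

We obtain it from a multiscale form of Kadison–Singer paving, proved with the methods of Marcus, Spielman and Srivastava [12] and of Ravichandran and Srivastava [13]. The idea of using paving to choose the spectrum of a diagonal matrix comes from work on commutators by Johnson, Ozawa and Schechtman [14]; see [15], [16] for recent dimension-free commutator bounds. The lower bound uses regularized Brown measures [18] and is motivated by the density bound of Zhong [19].

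## II. Notation and Problem Definition

### 1) Notation

The Euclidean vector norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The operator norm induced by $(x^TPx)^{1/2}$ is $\|\cdot\|_P$. The principal submatrix of $M$ on an index set $V$ is $M[V]$. A matrix is *dissipative* if $M+M^*\preceq0$.

### 2) Problem Definition

As in [1], the subsystems and their controllers are
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\ne i}H_{ij}x_j,\qquad u_i=K_ix_i+\sum_{j\ne i}L_{ij}x_j, \tag{1}$$
with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. Put $n=\sum n_i$ and $m=\sum m_i$. The closed-loop matrix is
$$F_{\rm cl}=A+H+B(K+L).$$
Here $A,B,K$ are block diagonal, and $H,L$ have zero diagonal blocks. Observers are added in Corollary 2.

A pair $\{i,j\}$ is *linked* if $L_{ij}\neq0$ or $L_{ji}\neq0$. The *degree* of $L$ is the maximum degree of this graph. A closed loop has *margin* $\beta$ with *overshoot* $\Gamma$ if its transition matrix satisfies $\|\Phi(t,s)\|\le\Gamma e^{-\beta(t-s)}$ for $t\ge s$.

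**Assumption 1.** For a constant $\Lambda\ge1$, we have $1\le m_i\le n_i\le\Lambda$, the norms of $A,B,H$ are at most $\Lambda$, and $B^TB\succeq\Lambda^{-1}I$. The number $m$ is even.

Unless stated otherwise, $c,C,C_0$ denote positive constants that depend only on $\Lambda$ and may change between occurrences.

The design of [1] rests on the *certificate*
$$F_{\rm cl}^TP+PF_{\rm cl}+2\beta P\preceq0,\qquad P=\operatorname{diag}(P_i)\succ0. \tag{2}$$
We need less than this.

**Definition 1.** Let $|\beta|\le\Lambda$. A block-diagonal pair $(P,K)$ with $\Lambda^{-1}I\preceq P\preceq\Lambda I$ and $\|K\|\le\Lambda$ is *$\beta$-admissible* if
$$x^TP(A+H)x\le-\beta\,x^TPx\quad\text{for all }x\in\ker B^TP, \tag{3a}$$
$$\operatorname{tr}\big[(B^TPB)^{-1}B^TP(A+BK)B\big]\le-\beta m. \tag{3b}$$

If (2) holds for some $L$, of any density and size, then (3) holds. Restricting (2) to $\ker B^TP$ gives (3a). Compressing it to the range of $B$ and taking the trace gives (3b), because $H$ and $BL$ have zero diagonal blocks.

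If $m$ is odd, one controller can simulate an extra scalar state $\dot\xi=-\beta\xi+v$ with its own input $v$. This restores parity and preserves (3).

## III. Stabilization by Detuning

We first show that frequencies can be assigned so that modes with close frequencies are weakly coupled, at all scales simultaneously.

We use three facts from [12]. For positive semidefinite $X_1,\dots,X_p$, let
$$\mu(x)=\prod_k(1-\partial_{z_k})\det\Big(xI+\sum_k z_kX_k\Big)\Big|_{z=0}.$$

- **(F1)** The polynomial $\mu$ is real-rooted [12, Corollary 4.4].
- **(F2)** Suppose all convex combinations of finitely many monic polynomials of equal degree are real-rooted. Then, for any such combination, one of the polynomials has largest root at most that of the combination [12, Lemmas 3.2 and 3.5].
- **(F3)** Let $\delta>0$ and $W=xI-\delta\sum_kX_k\succ0$. If $\operatorname{tr}(W^{-1}X_k)\le1-1/\delta$ for all $k$, then $\mu(x)>0$. This is [12, Lemmas 5.9 and 5.10], applied once in each variable starting from $z=(-\delta,\dots,-\delta)$.

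**Lemma 1.** Let $E\in\mathbb C^{p\times p}$ have zero diagonal, and let $\ell\ge1$ be an integer. There is a map $f:\{1,\dots,p\}\to\{0,\dots,2^\ell-1\}$ such that every interval $I$ of integers in this range satisfies
$$\|E[f^{-1}(I)]\|\le80\,\|E\|\sqrt{\ell\,|I|\,2^{-\ell}}.$$

*Proof.* Assume $\|E\|=1$. For Hermitian $p\times p$ matrices $M_1,\dots,M_\nu$, define the following rescaling of the mixed determinantal polynomial of [13]:
$$\chi[M](x)=\sum_{V_1,\dots,V_\nu\ \text{disjoint}}x^{p-\sum|V_a|}\prod_a\det(-M_a[V_a]).$$
Expanding the minors shows that replacing each $M_a$ by $M_a+c_aI$ shifts the roots by $\sum_a c_a$. If all $M_a\succeq0$, take $X_k=\bigoplus_aM_a^{1/2}e_ke_k^TM_a^{1/2}$. The same expansion gives $\mu(x)=x^{(\nu-1)p}\chi[M](x)$. By (F1) and the shift property, $\chi[M]$ is always real-rooted.

Consider the intervals $[r2^j,(r+2)2^j)\cap\{0,\dots,2^\ell-1\}$ for $0\le j\le\ell$ and $0\le r<2^{\ell-j}$. Every interval $I$ lies in one of them of length at most $4|I|$. Let $a$ index the pairs $(I_a,S_a)$, where $I_a$ is one of these intervals and $S_a$ is one of the four matrices $\pm(E+E^*)/2$, $\pm(E-E^*)/(2\mathrm i)$. Put
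$$w_a=(|I_a|2^{-\ell})^{1/2},\qquad \sigma^2=\sum_aw_a^2\le8(\ell+1)\le16\ell .$$
For weights $g_{ak}\ge0$, let $G_a=\operatorname{diag}_k(g_{ak})$ and $\chi_g=\chi[(G_a^{1/2}S_aG_a^{1/2})_a]$. Since the sets $V_a$ are disjoint, $\chi_g$ is affine in the vector $(g_{ak})_a$ for each fixed $k$.

*The mean weights.* Let $g_{ak}=w_a$ for all $k$. The matrix $M_a=w_a(S_a+I)$ satisfies $0\preceq M_a\preceq2w_aI$ and has diagonal entries $w_a$. Take $x\ge\sum_a w_a+5\sigma$ and $\delta=x/(4\sigma)$. Then $W\succ0$, and
$$\operatorname{tr}(W^{-1}X_k)\le\frac1x\sum_a\frac{w_a}{1-w_a/(2\sigma)}\le\frac{\sum_aw_a+\sigma}{x}\le1-\frac1\delta .$$
By (F3) and the shift property, the largest root of $\chi_g$ is at most $5\sigma$.

*Rounding.* The vector $(w_a)_a$ is the average of the vectors $(w_a^{-1}1_{y\in I_a})_a$ over $y\in\{0,\dots,2^\ell-1\}$. Apply (F2) for $k=1,\dots,p$ in turn. This produces $f$ such that, for $g_{ak}=w_a^{-1}1_{f(k)\in I_a}$, the largest root of $\chi_g$ is still at most $5\sigma$.

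*Monotonicity.* As in [13, Proposition 16], setting one weight to zero cannot increase the largest root. To see this, write the polynomial as $\chi_0-s\chi_1$, where $s$ is that weight, and let $\lambda(s)$ be its largest root. We may assume $\chi_1\ne0$. The roots are then unbounded as $s\to\infty$. They sum to zero, since the $S_a$ have zero diagonal, so $\lambda(s)\to\infty$. If $\lambda(s)<\lambda(0)$ for some $s$, every value between these two would be attained twice and would be a root of $\chi_1$. This is impossible.

Now fix $a$ and set to zero all weights with a different first index. What remains is the characteristic polynomial of $G_a^{1/2}S_aG_a^{1/2}$. Hence $\lambda_{\max}(S_a[f^{-1}(I_a)])\le5\sigma w_a$. Combining the four choices of $S_a$ proves the lemma. ∎

**Lemma 2.** Let $h\ge1$ and $R\ge2h$. Let $D_0$ be dissipative with $\|D_0\|\le h$, and let $\Sigma\succeq0$ be diagonal. Let $E$ have blocks indexed by $0,+,-$, with $\|E\|\le h$, $E_{00}=0$ and $E_{--}=\overline{E_{++}}$. Suppose $E_{++}$ has zero diagonal. Then there is $\Theta=\operatorname{diag}(\theta_k)$ with $\theta_k\in[R,2R]$ such that
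$$D=\operatorname{diag}(D_0,\ \mathrm i\Theta-\Sigma,\ -\mathrm i\Theta-\Sigma)$$
satisfies
$$\|e^{t(D+E)}\|\le e^{\varepsilon t+\sqrt{\varepsilon t}}\quad(t\ge0),\qquad\varepsilon=C\,\frac{\log^2R}{R}.$$
In this lemma and its proof, constants depend only on $h$.

*Proof.* Apply Lemma 1 to $E_{++}$ with $\ell=\lceil2\log_2R\rceil$, and put $\theta_k=R+R2^{-\ell}f(k)$. For every real interval $I$ of length $s\ge1/R$,
$$\|E_{++}[\{k:\theta_k\in I\}]\|\le C\sqrt{\ell s/R}. \tag{4}$$

*The first-order term.* Let $V(t)=\int_0^te^{(t-r)D}Ee^{rD}\,dr$. Consider its block between two reducing subspaces $I,J$ of $D$. Since $e^{tD}$ is a contraction, $\|V_{IJ}\|\le t\|E_{IJ}\|$. Moreover,
$$D_IV_{IJ}-V_{IJ}D_J=Y,\qquad Y=e^{tD_I}E_{IJ}-E_{IJ}e^{tD_J}.$$
Suppose the imaginary parts of the numerical ranges of $D_I$ and $D_J$ are separated by $s$. With the appropriate signs,
$$V_{IJ}=\mp\mathrm i\int_0^\infty e^{\pm\mathrm irD_I}Ye^{\mp\mathrm irD_J}\,dr,\qquad\text{so}\qquad\|V_{IJ}\|\le2\|E_{IJ}\|/s. \tag{5}$$
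The blocks $0,+,-$ are separated by at least $R/2$. The off-diagonal blocks of $V$ therefore have norm at most $C\min(t,1/R)\le C\sqrt{t/R}$.

To bound $V_{++}$, let $0<t\le R$ and $s_j=2^j/t$ for $j\ge0$. Divide the line into cells $[rs_j,(r+1)s_j)$. Call two indices *$j$-near* if their frequencies lie in the same or adjacent cells.

The $0$-near pairs form three block diagonals. By (4), each has norm at most $Ct\sqrt{\ell s_0/R}=C\sqrt{\ell t/R}$.

The pairs that are $(j+1)$-near but not $j$-near form products of level-$j$ cells whose positions differ by two or three. They lie on four block diagonals. By (4) and (5), each has norm at most
$$C\sqrt{\ell s_j/R}\,/s_j=C2^{-j/2}\sqrt{\ell t/R}.$$
Summing over $j$, and using $V_{--}=\overline{V_{++}}$ and $V_{00}=0$, we obtain
$$\|V(t)\|\le C\min\big(t,\sqrt{\ell t/R}\big)\qquad(0<t\le R). \tag{6}$$

*The remainder.* We use the dyadic argument familiar from Young integration. Put $U=e^{tD}$ and $Q(t)=e^{t(D+E)}-U-V(t)$. Since $V(2t)=UV(t)+V(t)U$, squaring gives
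$$Q(2t)=UQ(t)+Q(t)U+(V(t)+Q(t))^2.$$
Fix $T\le R$, and let $t_j=2^{-j}T$ and $r_j=\|Q(t_j)\|/t_j$. Then $r_j\to0$, and
$$r_{j-1}\le r_j+\|V(t_j)\|^2/t_j+t_jr_j^2 .$$
At most $\ell+1$ of the $t_j$ exceed $1/R$, so (6) gives
$$\sum_{j\ge0}\|V(t_j)\|^2/t_j\le\varepsilon_1:=C\ell^2/R,$$
where we take $C\ge1$. Hence $r_j\le\varepsilon_1+T\sup_{i>j}r_i^2$. For $T\le T_0:=1/(4\varepsilon_1)$, downward induction yields $r_0\le2\varepsilon_1$. Thus
$$\|e^{T(D+E)}\|\le1+\sqrt{\varepsilon_1T}+2\varepsilon_1T\qquad(T\le T_0).$$
The right side equals $2$ at $T_0$. The semigroup property now proves the lemma with $\varepsilon=4\varepsilon_1$. ∎

## IV. Sparse Control Network Design

Throughout this section $0<\iota\le1$, $d$ is a positive integer, and $\varrho=\iota\sqrt d$.

**Theorem 1.** Let a time-invariant plant satisfy Assumption 1, and let $(P,K)$ be $\beta$-admissible. If $\varrho\ge C_0$ and $N\ge C_0d/\iota^2$, there is a constant gain $L$ of degree at most $d$, with $\|L_{ij}\|\le\iota$ and $\|L\|\le C\varrho$, such that
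$$\|e^{tF_{\rm cl}}\|_P\le e^{-\beta t+\varepsilon t+\sqrt{\varepsilon t}}\quad(t\ge0),\qquad\varepsilon=C\,\frac{\log^2\varrho}{\varrho}. \tag{7}$$
In particular, the closed loop has margin $\beta-2\varepsilon$ with overshoot $2\Lambda$.

*Proof.* *Step 1: coordinates.* Make local changes of state and input coordinates so that $P=I$ and $B_i=[0\ \ I]^T$. These changes and their inverses have norm at most $C$. It therefore suffices to keep the link gains below $\iota'=c\iota$ in the new coordinates.

Write $x=(\eta,z)$, where $z\in\mathbb R^m$ collects the actuated coordinates, and put
$$F=A+H+BK+\beta I=\begin{bmatrix}F_{00}&F_{01}\\F_{10}&Z\end{bmatrix}.$$
Then $\|F\|\le C$. By (3), $F_{00}$ is dissipative and $\operatorname{tr}Z\le0$. After an orthogonal change of each $z_i$, the symmetric part of each $Z_{ii}$ is diagonal. Our gain will depend only on $z$, so it is simply added to $Z$.

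*Step 2: groups.* Let $q=\lfloor c\sqrt d\rfloor$ and $G=\lfloor N/q\rfloor$. By the choice of $C_0$, we may assume that $G$ exceeds any prescribed constant multiple of $q/\iota^2$.

Say that $i\ne j$ *conflict* if $\|Z_{ij}\|>\iota'$ or $\|Z_{ji}\|>\iota'$. The block rows and columns of $Z$ have bounded Frobenius norm. Each node therefore has at most $b=C/\iota^2$ conflicts.

Set aside $N-qG<q$ nodes as a last layer. Sort the others by $\operatorname{tr}Z_{ii}$ and cut the list into $q$ layers of $G$ nodes. We distribute the layers one at a time among $G$ groups, giving each group at most one node of each layer and avoiding conflicts.

This is possible by Hall's theorem. At each stage a node is incompatible with at most $b$ groups, and a group is incompatible with at most $qb$ nodes. So every nonempty set of nodes has at least $G-b$ compatible groups, and a set of more than $qb$ nodes has all $G$. Hall's condition follows from $G\ge(q+1)b$.

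Each group $g$ now has $q$ or $q+1$ nodes, and it has $s_g\in[q,2\Lambda q]$ actuated coordinates. Because the layers are sorted, the sums $\sum_{i\in g}\operatorname{tr}Z_{ii}$ differ from one another by at most $C$. Their average is nonpositive, so each is at most $C$.

For distinct $i,j$ in the same group, put $L'_{ij}=-Z_{ij}$, and let all other blocks of $L'$ vanish. Then $\|L'_{ij}\|\le\iota'$. Also $\|L'\|\le2\|Z\|$, since $L'$ is a difference of two block-diagonal parts of $Z$. Put $Z'=Z+L'$. On each group, the symmetric part of $Z'$ is a diagonal matrix $S_g$ with $\operatorname{tr}S_g\le C$.

*Step 3: flat bases.* Take the real Fourier basis of $\mathbb R^{s_g}$. On the constant vector, and on the alternating vector if there is one, the quadratic form of $S_g$ equals $\operatorname{tr}S_g/s_g$. On each cosine–sine pair, its two values average to this number. Rotate each pair within its plane until the two values are equal; this only shifts the phase.

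We obtain an orthonormal basis whose vectors $a$ have entries of size at most $\sqrt{2/q}$ and satisfy
$$a^TZ'a\le\sigma_0:=C/q. \tag{8}$$

*Step 4: a sparse rotation.* There is a simple graph on the groups in which $g$ has degree $s_g$. Indeed, $\sum s_g=m$ is even. With $\bar s=2\Lambda q$, the Erdős–Gallai inequalities follow from
$$k\bar s\le k(k-1)+(G-k)\min(k,q)\qquad(1\le k\le G),$$
which holds when $G\ge\bar s+\bar s^2/q$.

Assign the basis vectors of each group bijectively to its edges. Edge $k$ receives a vector $a_k$ from one end and a vector $b_k$ from the other. Put $R=\iota'q/(6\Lambda)$, so that $c\varrho\le R\le\varrho$. For any numbers $|\omega_k|\le3R$, define
$$J=\sum_k\omega_k(a_kb_k^T-b_ka_k^T),\qquad L=L'+J .$$

Two groups share at most one edge, so each entry of $J$ receives at most one term of this sum. The entries are therefore at most $6R/q$ in size, and $\|J_{ij}\|\le\iota'$ *for every such choice of frequencies*.

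The matrices $J$ and $L'$ have disjoint supports and zero diagonal blocks. The degree of $L$ is at most $q+\bar s(q+1)\le d$, and $\|L\|\le C+3R\le C\varrho$.

*Step 5: frequencies.* The vectors $v_k=(a_k+\mathrm ib_k)/\sqrt2$ and their conjugates form an orthonormal basis of $\mathbb C^m$, and $Jv_k=\mathrm i\omega_kv_k$. By (8), $\operatorname{Re}v_k^*Z'v_k\le\sigma_0$. Write
$$\omega_k=\theta_k-\operatorname{Im}v_k^*Z'v_k,\qquad\theta_k\in[R,2R],$$
so that $|\omega_k|\le3R$ when $C_0$ is large.

In this basis, $F_{\rm cl}+(\beta-\sigma_0)I$ has the form $D+E$ of Lemma 2, with
$$D_0=F_{00}-\sigma_0I,\qquad\Sigma_{kk}=\sigma_0-\operatorname{Re}v_k^*Z'v_k,\qquad h=C.$$
The matrix $E$ does not depend on the $\theta_k$. Choose them by Lemma 2. Since $\sigma_0\le C/\varrho$, we obtain (7). The last assertion follows from $\sqrt{\varepsilon t}\le\varepsilon t+1/4$. ∎

For couplings that enter through the input channels, Theorem 1 can be compared with every feedback of the form (1), certified or not.

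**Corollary 1.** Let a time-invariant plant satisfy Assumption 1, with $H_{ij}=B_i\tilde H_{ij}$. Let the pairs $(A_i,B_i)$ belong to a fixed compact set of controllable pairs. Impose $\|K_i\|\le\kappa_i$, where $\kappa_i\le\Lambda$, and put
$$\beta^\star=\frac1n\sum_i\big(\kappa_i\|B_i\|_*-\operatorname{tr}A_i\big).$$

(i) No feedback (1) has margin greater than $\beta^\star$, even with time-varying gains, all links, and no bound on the link gains.

(ii) If $\varrho\ge C_0$ and $N\ge C_0d/\iota^2$, constant gains of degree at most $d$ with $\|L_{ij}\|\le\iota$ attain margin $\beta^\star-C\log^2\varrho/\varrho$ with overshoot $C$.

Here the constants also depend on the compact set.

*Proof.* We have $\operatorname{tr}F_{\rm cl}=\operatorname{tr}(A+BK)\ge-n\beta^\star$, so (i) follows from Liouville's formula. Equality is attained by choosing $K_i$ from the singular value decomposition of $B_i$. Use this $K$ for (ii).

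In coordinates $x_i=(x_i',x_i'')$ with $B_i=[0\ \ I]^T$, the upper blocks $(A_i',A_i'')$ of $A_i$ form a controllable pair. Choose $T_i$ so that the eigenvalues of $A_i'+A_i''T_i$ lie on the line $\operatorname{Re}\lambda=-\beta^\star$ with unit spacing. Choose a real $S_i$ that conjugates this matrix to $-\beta^\star I$ plus a skew-symmetric matrix. Define
$$x_i^TP_ix_i=|S_ix_i'|^2+|x_i''-T_ix_i'|^2 .$$
Heymann's lemma and Ackermann's formula give locally bounded choices of $T_i$, hence bounded choices by compactness. The eigenvalue spacing then bounds the condition number of $S_i$. So $P$ is uniformly well conditioned.

Condition (3a) holds with equality, because the range of $H$ lies in that of $B$. The left side of (3b) equals $\operatorname{tr}(A+BK)+\beta^\star(n-m)=-\beta^\star m$. Apply Theorem 1 with a larger $\Lambda$. ∎

We turn to time-varying plants.

**Assumption 2.** The matrices $A(t),B(t),H(t)$ satisfy Assumption 1 at every time. They are continuously differentiable, with derivatives of norm at most $\Lambda$.

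**Theorem 2.** Under Assumption 2, suppose the plant frozen at each $t$ has a $\beta$-admissible pair $(P(t),K(t))$, with $P(t)\preceq P(s)$ for $t\ge s$. Let $\varrho\ge C_0$, $N\ge C_0d/\iota^2$ and $\tau=(\log^2\varrho/\varrho)^{1/3}$. Then there are piecewise constant gains, of degree at most $d$ and with $\|L_{ij}\|\le\iota$, that attain margin $\beta-C\tau$ with overshoot $C$.

The graph and the local gains $K(t_k)$ are updated at the times $t_k=k\tau$. The link gains are refreshed with period $\tau/\lceil\sqrt d\rceil$. Given $P(t_k)$ and $K(t_k)$, no future values of the plant are used.

*Proof.* Work on $[t_k,t_{k+1}]$ in local coordinates with $P(t_k)=I$. Apply Theorem 1 to the frozen plant with link bound $c\iota$. Let $L_k$ be the resulting gain, and let $\mathcal A$ be the frozen closed-loop matrix plus $\beta I$.

Since $\varepsilon\le C\tau^3$ and $\tau\le1$, (7) gives $\|e^{t\mathcal A}\|\le e^{C_1\tau t+\tau^2}$ for a constant $C_1$. Define
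$$|y|_\diamond=\sup_{t\ge0}e^{-C_1\tau t}|e^{t\mathcal A}y|,\qquad\text{so that}\qquad|y|\le|y|_\diamond\le e^{\tau^2}|y| .$$
With respect to this norm, $\mathcal A$ has logarithmic norm at most $C_1\tau$.

A skew-symmetric $S$ has logarithmic norm at most $C\tau\|S\|$. To see this, let $|y|_\diamond=1$ and let $\phi$ be a supporting functional at $y$. Then $\phi^Ty=1$, $|y|\le1$ and $|\phi|\le e^{\tau^2}$. Hence $|\phi-y|\le C\tau$, and
$$\phi^TSy=(\phi-y)^TSy\le C\tau\|S\|.$$

Let $\Pi(t)$ be the orthogonal projection onto the range of $B(t)$. Solve $\dot U=(\dot\Pi\Pi-\Pi\dot\Pi)U$ with $U(t_k)=I$. Then $U$ is orthogonal and block diagonal, $\|\dot U\|\le C$, and $U(t)$ maps the range of $B(t_k)$ onto that of $B(t)$. Put
$$L(t)=B(t)^+U(t)B(t_k)L_kU(t)^T ,$$
where $B^+$ is the pseudoinverse. This gain has the same graph as $L_k$, and its blocks have norm at most $\iota$ if $c$ is small. It satisfies $B(t)L(t)=UB(t_k)L_kU^T$.

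Since $\|\dot L\|\le C\sqrt d$, sampling and holding $L(t)$ with the stated period changes the closed-loop matrix by at most $C\tau$. The variable $y=U^Tx$ therefore satisfies
$$\dot y=(\mathcal A-\beta I-U^T\dot U+W(t))\,y,\qquad\|W(t)\|\le C\tau .$$
The matrix $U^T\dot U$ is skew-symmetric. By subadditivity of the logarithmic norm,
$$\|\Phi(t,s)\|_{P(t_k)}\le e^{\tau^2}e^{-(\beta-C\tau)(t-s)}\qquad(t_k\le s\le t\le t_{k+1}).$$
Passing from $P(t_k)$ to $P(t_{k+1})$ does not increase the norm of the state. Multiplying these estimates proves the theorem. ∎

With outputs $y_i=\mathbf C_ix_i$, the observer of [1] has local gains $M_i$ and link gains $O_{ij}$. The state and the estimation error obey
$$\dot x=F_{\rm cl}x+B(K+L)e,\qquad\dot e=(A+H+(M+O)\mathbf C)e. \tag{9}$$
As in [1], the model terms $H_{ij}\hat x_j$ in this observer are not counted as control links.

**Corollary 2.** Let the hypotheses of Theorem 2 hold. Suppose $(A^T,\mathbf C^T,H^T)$ also satisfies Assumption 2 and has $\beta$-admissible pairs $(\hat P(t)^{-1},M(t)^T)$, with $\hat P$ nonincreasing. Then (9) attains margin $\beta-C\tau$, with overshoot independent of $N$, on a graph of degree at most $2d$ with $\|L_{ij}\|,\|O_{ij}\|\le\iota$.

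In particular, this applies to every design satisfying [1, Theorem 2], provided its data obey our size, rank and parity assumptions.

*Proof.* Apply Theorem 1 to each frozen transposed plant. Transposing back gives (7) for the error dynamics in the norm of $\hat P(t_k)$. Repeat the proof of Theorem 2, with $\Pi(t)$ projecting onto the range of $\mathbf C(t)^T$ and with
$$O(t)=UO_k\mathbf C(t_k)U^T\mathbf C(t)^+.$$
Both diagonal blocks of (9) then have margin $\beta-C\tau$. The off-diagonal block has norm at most $C\sqrt d$. Variation of constants completes the proof, at a further loss of $\tau$ in the margin. ∎

## V. Lower Bounds

In this section the subsystems are scalar, with $A=0$ and $B=I$. If $|H_{ij}|\le\iota$, the dense design $K=-\kappa I$, $L=-H$ respects the gain bounds and satisfies (2) with $P=I$ and $\beta=\kappa$.

The first result shows that the loss in Theorem 1 is optimal up to the logarithms, even if only the total number of links is restricted.

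**Theorem 3.** Fix $d\ge1$, $\iota>0$, $0<\kappa\le1$ and $\Gamma\ge1$, and put
$$\varepsilon=\frac{10^{-5}}{1+\iota\sqrt d}.$$
For every large $N$ there is a zero-diagonal $H$, with $\|H\|\le3$ and $|H_{ij}|\le\iota$, that has the following property. No constant gains with $|K_i|\le\kappa$, $|L_{ij}|\le\iota$ and at most $dN$ nonzero link gains attain margin $\kappa-\varepsilon$ with overshoot $\Gamma$.

*Proof.* Let $G$ be an $N\times N$ matrix with independent real $\mathcal N(0,1/N)$ entries. Define
$$\varphi_\eta(Y)=\tfrac1N\operatorname{tr}(Y^*Y+\eta^2I)^{-1}.$$
We use the following case of a theorem of Dozier and Silverstein [17]. If $Y_N$ is deterministic and the spectral distribution of $Y_NY_N^*$ converges to a probability measure $\nu$, then $\mathbb E\varphi_\eta(Y_N-G)$ converges to a number $w$ with
$$\frac{w}{1+w}=\int\frac{d\nu(t)}{t+\eta^2(1+w)^2}. \tag{10}$$

*Step 1: choice of the plant.* Let $\mathcal Y_N$ be the set of matrices $zI-K-L$ with $z\in\mathbb C$, $|z|\le N$ and $K,L$ as in the statement. It has a $1$-net in Frobenius norm of size $e^{O(N\log N)}$.

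The function $\varphi_\eta$ has Lipschitz constant at most $\eta^{-3}/\sqrt N$ in that norm. By Gaussian concentration, $\varphi_\eta(Y-G)$ deviates from its mean by more than $N^{-1/4}$ with probability at most $2e^{-\eta^6N^{3/2}/2}$.

Take a union bound over the net and over $\eta=1/k$ with $k\le\log N$. Choose a realization with no such deviation, with norm at most $5/2$, and with entries at most $N^{-1/3}$ in size. Delete its diagonal to obtain $H_N$. Then, for each fixed $\eta=1/k$,
$$\sup_{Y\in\mathcal Y_N}|\varphi_\eta(Y-H_N)-\mathbb E\varphi_\eta(Y-G)|\to0. \tag{11}$$

*Step 2: a consequence of stability.* Suppose that, for infinitely many $N$, some $X_N=K+L$ attains the stated margin and overshoot. Put $\rho=1+\iota\sqrt d$ and $a=-\kappa+2\varepsilon$. Then
$$\|X_N\|_F^2\le N\rho^2,\qquad\operatorname{tr}X_N\ge-N\kappa .$$
For $\operatorname{Re}z\ge a$, we also have $\|(zI-X_N-H_N)^{-1}\|\le\Gamma/\varepsilon$.

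Fix $r_0,\eta_0>0$ and let $\mathcal D=\{z:\operatorname{Re}z\ge a,\ |z|\le r_0\}$. We claim that, for all large $N$ in this sequence,
$$\varphi_{\eta_0}(zI-X_N)\le2\qquad(z\in\mathcal D). \tag{12}$$
Otherwise, choose violating matrices $Y_N=z_NI-X_N$. By the Frobenius bound, we may pass to a subsequence along which a limit $\nu$ as above exists. The resolvent bound and (11) give $w\le(\Gamma/\varepsilon)^2$ for every $\eta=1/k$. For small $\eta$, equation (10) then gives $\int(t+\eta_0^2)^{-1}d\nu<1$, a contradiction.

*Step 3: a measure that cannot fit.* Write $X=X_N$ and $Y=zI-X$. For $0<\eta\le1$, put
$$u(z)=\tfrac1{2N}\log\det(Y^*Y+\eta^2I),\qquad\mu_\eta=\tfrac1{2\pi}\Delta u .$$
Differentiation shows that $\mu_\eta$ has density
$$0\le\frac{\eta^2}{\pi N}\operatorname{tr}\big[(Y^*Y+\eta^2I)^{-1}(YY^*+\eta^2I)^{-1}\big]\le\frac{\eta^2}{\pi N}\operatorname{tr}(Y^*Y+\eta^2I)^{-2}. \tag{13}$$
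At infinity this density is $O(|z|^{-4})$, and $u=\log|z|-\operatorname{Re}(\operatorname{tr}X/(Nz))+O(|z|^{-2})$. Hence $\mu_\eta$ is a probability measure with mean $\operatorname{tr}X/N$ and logarithmic potential $u$.

The average of $(Y+re^{\mathrm i\theta}I)^*(Y+re^{\mathrm i\theta}I)$ over $\theta$ is $Y^*Y+r^2I$. Jensen's formula and the concavity of $\log\det$ therefore give
$$\int\log^+\frac r{|\lambda-z|}\,d\mu_\eta\le\frac{r^2}2\varphi_\eta(Y),\qquad\int\log^+\frac{|\lambda|}r\,d\mu_\eta\le\frac{\rho^2}{r^2}.$$
For $\eta_0\le\eta\le1$, $z\in\mathcal D$ and $s>0$, these bounds and (12) imply
$$\mu_\eta\{|\lambda-z|\le s\}\le e^2s^2,\qquad\mu_\eta\{|\lambda|>s\}\le e^2\rho^2/s^2. \tag{14}$$

Choose $r_0\ge10\rho$ so large that, by the second bound, the region $|\lambda|>r_0$ contributes at most $\varepsilon/2$ to $\int(\operatorname{Re}\lambda-a)_+\,d\mu_\eta$. Integrating (13) and using (12) gives
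$$\int_{\eta_0}^1\mu_\eta(\mathcal D)\,\frac{d\eta}\eta\le r_0^2 .$$
Choose $\eta_0$ with $\log(1/\eta_0)\ge4r_0^3/\varepsilon$. Neither choice depends on $N$. Then some $\eta\in[\eta_0,1]$ satisfies $\int(\operatorname{Re}\lambda-a)_+\,d\mu_\eta\le\varepsilon$.

The mean of $\mu_\eta$ is at least $a-2\varepsilon$, so $\int|\operatorname{Re}\lambda-a|\,d\mu_\eta\le4\varepsilon$. By Markov's inequality and (14), the rectangle
$$|\operatorname{Re}\lambda-a|\le16\varepsilon,\qquad|\operatorname{Im}\lambda|\le6\rho$$
has mass at least $1/2$. It is covered by at most $2\rho/\varepsilon$ discs of radius $23\varepsilon$ with centers in $\mathcal D$. By (14), its mass is at most $2\cdot23^2e^2\rho\varepsilon<0.1$. This contradiction proves the theorem. ∎

The second result shows that the designs of Theorem 1 cannot be found by any method that retains (2).

**Theorem 4.** Let $\kappa=\iota=1/50$. For every large even $N$ there is a symmetric zero-diagonal $H$, with $\|H\|\le3$ and $|H_{ij}|\le\iota$, such that:

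(i) inequality (2) is feasible with $\beta=\kappa$ within the gain bounds;

(ii) every solution of (2) with $\beta\ge0$ and $|K_i|\le\kappa$ links at least $N^2/5$ pairs, whatever the link gains;

(iii) within the gain bounds, a network whose degree is at most an absolute constant attains margin $1/100$ with overshoot $6$.

*Proof.* Take $H_{ij}=H_{ji}=g_{ij}/\sqrt N$ for $i<j$, with independent standard Gaussians $g_{ij}$. The bounds on $H$ hold with probability tending to one. They imply (i), and Theorem 1 then gives (iii).

Suppose (2) holds with $P=\operatorname{diag}(p_i)$. The Cauchy matrix $[1/(p_i+p_j)]$ is positive semidefinite. By the Schur product theorem, so is the matrix $Z$ with entries
$$Z_{ij}=-\frac{p_i(F_{\rm cl})_{ij}+p_j(F_{\rm cl})_{ji}}{p_i+p_j}.$$
It satisfies $\operatorname{tr}Z\le\kappa N$, and $Z_{ij}=-H_{ij}$ on every unlinked pair.

Fix a set $\mathcal U$ of $D\ge N^2/4$ pairs. If all of them are unlinked, then $(g_{ij})_{\mathcal U}$ lies in the convex body
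$$\mathcal K=\{(\sqrt N\,Z_{ij})_{\mathcal U}:Z=Z^T,\ \|Z\|_*\le\kappa N\}.$$
The support function of $\mathcal K$ at a standard Gaussian vector is $\frac12\kappa N^{3/2}$ times the norm of the symmetric Gaussian matrix supported on $\mathcal U$. By Jensen's inequality, the expectation of this norm is at most that of the full matrix, which is below $3\sqrt N$ for large $N$. The expected support function is therefore at most $6\kappa D$.

A standard Gaussian vector in $\mathbb R^D$ has expected length at least $0.9\sqrt D$. Urysohn's inequality gives
$$\Pr\{(g_{ij})_{\mathcal U}\in\mathcal K\}\le(2\pi)^{-D/2}\Big(\frac{2\pi e}D\Big)^{D/2}\Big(\frac{6\kappa\sqrt D}{0.9}\Big)^D\le\Big(\frac{11}{50}\Big)^D .$$
There are at most $2^{N^2/2}$ sets $\mathcal U$, so the union bound is $(44/50)^{N^2/4}\to0$. With probability tending to one, every solution thus leaves fewer than $N^2/4$ pairs unlinked. This gives (ii). ∎

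## VI. Example

Consider the inverted pendulums on carts of [1, Section V], with $N$ carts coupled by springs $k_{ij}(t)$ and dampers $b_{ij}(t)\ge0$ on any graph. Let $N$ be even and let the physical parameters lie in a compact positive range. Assume that the total spring and damper coefficients at each cart, and the sums of the absolute values of their derivatives, are uniformly bounded.

In that model $H_{ij}(t)=B_i\,[\,0\ \ 0\ \ k_{ij}(t)\ \ b_{ij}(t)\,]$, so the couplings are matched. With cart masses $M_i$, friction coefficients $c_i$ and pendulum length $l$,
$$\beta^\star(t)=\frac1{4N}\sum_i\frac{c_i+\sum_jb_{ij}(t)+\kappa_i\sqrt{1+l^{-2}}}{M_i}.$$
For the ranges used in [1], namely $M_i\le7$ and $c_i\ge1$, this is at least $1/28$ even when all $\kappa_i=0$.

The time variation of $A_i$ also lies in the range of $B_i$. The construction in Corollary 1, with $1/28$ in place of $\beta^\star$, therefore gives a single $P$ for which $(P,0)$ is $(1/28)$-admissible at all times.

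By Theorem 2, for every $\iota>0$ there is a degree $d$ such that all sufficiently large networks of this kind are exponentially stabilized by state feedback with link gains at most $\iota$ and *no local feedback at all*.

## VII. Concluding Remarks

For large time-invariant networks with bounded data and a well-conditioned certificate, the worst-case loss of margin at degree $d$ is of order $1/(\iota\sqrt d)$, up to a squared logarithm. The lower bound concerns constant gains with overshoot independent of $N$. Requiring the sparse design to keep a block-diagonal certificate can multiply the number of links by a factor of order $N$.

Several points remain open. We do not know whether the logarithms can be removed, and we do not claim that the exponent in Theorem 2 is optimal. The constants are large, and our proof of Lemma 1 gives no efficient algorithm. Finally, the closed loop oscillates at frequencies of order $\iota\sqrt d$, so communication delays, which we exclude as [1] does, would need a separate analysis.
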